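# Distributional Advice without a Robustness–Consistency Trade-off: Metrical Task Systems at Ratio Exactly 2n−1

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm that receives a predicted distribution of its input has two natural targets. If the prediction is right, it should match the Bayes-optimal policy. If the prediction is wrong, it should keep the optimal competitive ratio. In one season of ski rental these targets conflict. We show that in every metrical task system the conflict amounts to an additive constant, however long the input is.

For every $n$-point metric of diameter $b$ and every predicted distribution, with arbitrary correlations, we construct a *deterministic* algorithm with the optimal competitive ratio $2n-1$ whose expected cost exceeds the Bayes optimum by $O(b)$. Under any other true distribution, its excess over the predicted policy is $O(b(1+\mathrm{KL}))$, where KL is the divergence from the prediction. These bounds depend neither on $n$ nor on the horizon.

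The same holds for paging with $k\ge3$ slots at ratio exactly $k$. For repeated ski rental, strict $2$-competitiveness costs $\Theta(b\log b)$ in total over any number of seasons. The analogous statement at the optimal *randomized* ratio is false.

## 1. Introduction

In ski rental, an agent pays $1$ per day until it buys skis for $b$, and does not know when the season ends. Metrical task systems (MTS) extend this decision to $n$ states and arbitrary costs. Their optimal deterministic competitive ratio is $2n-1$ on every metric (Borodin et al., 1992). An agent who knows the input distribution can do much better by running the Bayes-optimal policy. That policy, however, may have no finite competitive ratio.

Kim and Fan (2026) asked how to use a full predicted distribution while keeping a worst-case guarantee. Their deterministic Clamp Policy moves the Bayes-optimal buying day into a safe interval. A narrower interval improves robustness and worsens consistency. At robustness $2$, the policy pays almost twice the optimum in every long season, even one that was predicted with certainty. Applications such as power management and caching involve a long stream of linked decisions. We ask whether robustness has to be paid for throughout that stream, or only once.

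### 1.1 Contributions and Overview

First, we prove that it is paid for only once, even at the best ratio that a deterministic algorithm can have. Take an MTS with $n$ states and diameter $b$, a prediction $\hat p$, and an online policy $\pi$, such as the Bayes-optimal policy for $\hat p$. Theorem 5.1 gives a deterministic algorithm $\mathcal A$ with

$$\mathsf{cost}_{\mathcal A}\le(2n-1)\,\mathrm{OPT}+O(nb)\quad\text{on every input,}$$

$$\mathbb E_p[\mathsf{cost}_{\mathcal A}]\le\mathbb E_p[\mathsf{cost}_\pi]+O(b)\bigl(1+\mathrm{KL}(p\|\hat p)\bigr)\quad\text{for every true distribution }p.$$

The hidden constants are absolute. For $p=\hat p$, the loss decreases exponentially as the additive term in the first line grows. We obtain corresponding results for paging at ratio $k$ and for repeated ski rental at ratio $2$.

Second, we explain how an algorithm can operate at the optimal ratio. Call the unused part of the competitive guarantee the *slack*. Above the optimal ratio, running a classical algorithm earns slack that can be spent on the advice. At the optimal ratio, an adversary can prevent any deterministic algorithm from earning slack in the long run. We pair the work function algorithm with a slightly impatient copy of itself. Each member of the pair risks an arbitrarily small amount, and on *every* input their average gain is a fixed fraction of that amount (Theorem 4.2). Our **Slack Policy** uses these bets to rebuild any positive slack at a geometric rate. The predicted distribution then selects which member of the pair to run, which removes the randomness.

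Third, we prove lower bounds for repeated ski rental. They match the dependence on the additive term and on the prediction error. They also show that holding the optimal randomized ratio can cost $\Omega(\sqrt{N\log N})$ over $N$ seasons.

### 1.2 Related Work

The trade-off for one season with a point prediction is due to Purohit et al. (2018), and is optimal (Wei and Zhang, 2020). For MTS, the standard deterministic combination of advice with a competitive algorithm loses a factor of $9$ against each (Fiat et al., 1994; Antoniadis et al., 2023). Randomization reduces this to $1+\varepsilon$, with an additive $O(b/\varepsilon)$ (Blum and Burch, 2000). Without dependence on the diameter, a trade-off is unavoidable (Christianson et al., 2023).

The closest combination result is that of Daniely and Mansour (2019), which builds on Kapralov and Panigrahy (2011). It has constant regret to one algorithm and regret of order $\sqrt{T\log T}$ to another over $T$ steps. These randomized guarantees hold in expectation, and fixing the coins does not preserve the worst-case bound. Komm et al. (2014) turn expected ratios into high-probability ratios, at a loss of $1+\varepsilon$.

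Exact consistency has been studied for paging (P. Chen et al., 2026) and for $k$-server (Z. Chen et al., 2026). There it is required only when the predictions describe an offline optimum. A Bayes-optimal policy generally makes mistakes throughout the input, so this requirement does not cover it.

**Distributional Predictions.** Besides Kim and Fan, Cui and Dinitz (2026) study one season of ski rental with a predicted distribution of unknown quality. Coester and Tudose (2026) compute near-optimal policies for MTS with Markov requests. Pabbaraju and Vakilian (2025) analyze an approximately optimal policy for Markov paging. Our transformation adds the optimal deterministic worst-case ratio to such policies.

Bruyère et al. (2017) optimize an expectation subject to a worst-case threshold in finite mean-payoff games. Their finite-memory strategies alternate between a safe strategy and one that is good on average, and rely on a strict margin in the threshold. Spending accumulated slack also appears in conservative bandits (Wu et al., 2016). Staking a fraction of one's wealth goes back to Kelly (1956). The potential that defines our slack for MTS comes from the classical analysis of the work function algorithm (Borodin and El-Yaniv, 1998). Cosson and Massoulié (2024) study MTS algorithms with few random bits, without the constraint on risk that we need.

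### 1.3 Organization

Section 2 gives the model. Section 3 presents the Slack Policy, and Section 4 constructs its bets. Section 5 states the main guarantee and the lower bounds. The proofs for these three sections are in the appendices.

## 2. Preliminaries and Problem Setup

### 2.1 Task Systems

A *task system* has a finite set of states $\mathcal X$, an initial state $x_0$, and switching costs $d(x,y)\in[0,b]$. These satisfy $d(x,x)=0$ and the triangle inequality. A task is a function $c:\mathcal X\to[0,\infty]$ that is finite somewhere. An input is a sequence $c_1,\dots,c_T$ from a family closed under taking prefixes.

After seeing $c_j$, an online algorithm chooses $x_j$ and pays $d(x_{j-1},x_j)+c_j(x_j)$. It does not know $T$. We write $\mathrm{OPT}$ for the offline optimum. Three cases concern us.

- **MTS.** Here $d$ is a metric of diameter $b$ on $n\ge2$ points, and all finite-valued tasks are allowed. Infinite values can be handled by replacing $c(x)$ with $\min_y(c(y)+2d(x,y))$ and serving in the minimizer.
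- **Paging.** States are sets of $k$ pages, $d(x,y)=|y\setminus x|$, and $b=k$. A request costs $0$ in states containing the page and $\infty$ elsewhere.
- **Repeated ski rental.** The states are *rent* (initial) and *own*. Buying costs an integer $b\ge2$, and giving up the skis is free. Each day costs $1$ in *rent* and $0$ in *own*. Seasons of lengths $D_i\ge1$ are separated by a reset task that forbids *own*. Thus $\mathrm{OPT}=\sum_i\min\{D_i,b\}$.

### 2.2 Distributional Predictions

A *policy* is a deterministic online algorithm with finite cost on every input. The prediction $\hat p$ and the true distribution $p$ are countably supported distributions over entire inputs. Define

$$\mathrm{Bayes}(p)=\inf_\pi\mathbb E_p[\mathsf{cost}_\pi],\qquad \mathrm{KL}(p\|\hat p)=\sum_\sigma p(\sigma)\ln\frac{p(\sigma)}{\hat p(\sigma)}.$$

For finite support, dynamic programming attains the infimum.

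### 2.3 Algorithms in Continuous Time

Let task $c_j$ occupy the interval $[j,j+1)$, and let $[0,1)$ be free. A *path* makes finitely many moves, possibly several at one instant. It pays for its moves, and pays at rate $c_j(x)$ while resting at $x$. Values at the end of the input are left limits at time $T+1$. An ordinary solution is a right-continuous path that moves at integer times.

It suffices to design online paths (Borodin et al., 1992). On receiving $c_j$, simulate the path on $[j,j+1)$. Serve $c_j$ in the cheapest state in which the path spends positive time. The service cost does not increase, and by the triangle inequality neither does the total switching cost.

### 2.4 Notation

For $a,\Gamma>0$, put

$$\Delta_\Gamma(a)=\Gamma\ln\frac1{1-e^{-a/\Gamma}}.$$

This quantity increases with $\Gamma$. It is at most $\Gamma\ln(1+\Gamma/a)$, and for $a\ge\Gamma$ it is at most $2\Gamma e^{-a/\Gamma}$.

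## 3. The Slack Policy

### 3.1 Budgets and Bets

Consider real-valued functions $\Phi_t(x)$ and a *clock* $W_t$, both determined by the input up to time $t$. On each input they are bounded, nondecreasing and right-continuous in $t$. Assume that $\Phi_0(x_0)=0$ and $|\Phi_t(x)-\Phi_t(y)|\le b$.

Given an allowance $a>0$, the *slack* of a path in state $x$ at time $t$ is

$$a+\Phi_t(x)-(\text{cost paid so far}).$$

Its *gain* over an interval is the change in its slack. A single move loses at most $2b$ of slack.

Fix $L>0$. The *window* starting at $t$ ends at the first time $t'<T+1$ with $W_{t'}\ge W_t+L$, and is then called *complete*. If there is no such time, it ends with the input and is called *truncated*.

**Definition 3.1 (Budget).** Let $0<\beta\le1$ and $\beta G\ge4b$. The triple $(\Phi,W,L)$ is a *$(G,\beta)$-budget* if the following hold on every input.

1. For every window from $t$ to $t'$ and all states $x,y$, we have $\Phi_{t'}(y)-\Phi_t(x)\le G$.
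2. From every time and state, and for every *stake* $\eta\in(0,G]$, there is a randomized online path, called a *bet*, with two properties.
   - Its gain is at least $-\eta$ throughout the window, for every outcome of its coins.
   - If the window is complete, its final gain $Y$ satisfies $\mathbb E\min\{Y,\eta\}\ge\beta\eta$.

### 3.2 Algorithm

The advice $\pi$ is any sequence of states of finite cost, revealed together with the tasks. Set

$$M=\frac{32G}\beta,\qquad K=\frac{16M^2}{\beta G},\qquad \Gamma=\frac{32K}\beta=\frac{2^{19}G}{\beta^4},\qquad q(s)=\frac{16/\beta}{e^{s/K}-1}.$$

> **Algorithm 1: Slack Policy**
>
> Repeat the following *episode* until the input ends. Let $s$ be the current slack, and consider the window that starts now.
>
> 1. If $s<K$, choose **Bet**. Otherwise choose **Bet** with probability $\alpha$ and **Follow** with probability $1-\alpha$, where $\alpha/(1-\alpha)=(1+\beta/4)\,q(s)$.
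> 2. **Bet.** Run a bet with stake $\eta=G\min\{1,2s/K\}$ until the window ends. If the window is complete and the slack is then at least $K$, move to the state of $\pi$.
> 3. **Follow.** Copy $\pi$ until the window ends. Stop earlier at a *drop*, meaning a time at which the slack of $\pi$ is at least $M$ below its value at the start of the episode.

Whenever an episode starts with $s\ge K$, the algorithm is in the state of $\pi$. Hence Follow is well defined.

**Algorithm Intuition.** With little slack, the algorithm stakes a fixed fraction of it. It cannot run out, and it tends to recover geometrically. With ample slack it almost always follows the advice. The occasional bets hedge against a decline in the advice's performance, and their expected profit pays for the switching.

### 3.3 Performance Analysis

**Theorem 3.2.** Fix a $(G,\beta)$-budget and $a>0$. On every fixed input and advice sequence, Algorithm 1 satisfies

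$$\mathsf{cost}\le a+\max_x\Phi_{T+1}(x)$$

for every outcome of its coins. Moreover,

$$\Gamma\ln\mathbb E\exp\Bigl(\frac{\mathsf{cost}-\mathsf{cost}_\pi}\Gamma\Bigr)\le\Delta_\Gamma(a).\tag{1}$$

In particular, $\mathbb E[\mathsf{cost}]\le\mathsf{cost}_\pi+\Delta_\Gamma(a)$.

## 4. Bets at the Optimal Ratio

### 4.1 A Concrete Example with Two States

Take two states at distance $1$, and suppose that the input always charges the state of the work function algorithm. In each round the algorithm pays $2$ for service and $1$ for moving. The optimum pays $1$ per round on average. The ratio is $3=2n-1$, and no slack is earned.

A second path that leaves $2\delta$ earlier saves $2\delta$ per round on this input. The input can punish that path by charging its new state at once. But the first path is still in the old state, where it pays nothing while the work function rises. In both situations the pair gains more than it loses. We now make this work on every metric.

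### 4.2 Metrical Task Systems

The *work function* is $w_t(x)=d(x_0,x)$ for $t\le1$, and

$$w_{j+\theta}(x)=\min_y\bigl(w_j(y)+\theta c_j(y)+d(y,x)\bigr),\qquad0\le\theta\le1.\tag{2}$$

Define the clock, the budget and the *gap* by

$$W_t=\sum_y\bigl(w_t(y)-w_0(y)\bigr),\qquad\Phi_t(x)=2W_t-w_t(x),$$

$$\mathrm{gap}_t(x)=\min_{y\ne x}\bigl(w_t(y)+d(y,x)\bigr)-w_t(x)\in[0,2b].$$

The **patient path** is the work function algorithm. Whenever the gap of its state is zero, it moves to a minimizing $y$. We call this a *tight move*. Each tight move lowers the value of $w_t$ at the path's position, so the path reaches a state of positive gap, where it rests.

The **impatient path** has a parameter $\delta\in(0,1/2]$. It uses the same rule and tie-breaking, and makes one extra move per *cycle*. A cycle begins when both paths rest in the same state $u$, with gap $g>0$. When the gap of $u$ first falls to $\delta g$, the impatient path moves to a minimizing $y$. We call this the *split*. The next cycle begins when the two paths, having completed their tight moves, again share a state.

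**Theorem 4.2 (Patient–Impatient Pair).** Start both paths at the same time in the same state. At any later time, let $Y_1,Y_2$ be the gains of the patient and impatient paths, and let $\ell$ be the advance of the clock. Then

$$Y_1\ge0,\qquad Y_2\ge-2\delta\ell,\qquad Y_1+Y_2\ge\delta(\ell-4b).$$

### 4.3 Four Budgets

**Theorem 4.3.** Each problem below has a $(G,\beta)$-budget with $\max_x\Phi_{T+1}(x)\le\mathcal B$.

| Problem | Bound $\mathcal B$ | $G$ | $\beta$ | Resulting $\Gamma$ |
|---|---|---|---|---|
| MTS | $(2n-1)\mathrm{OPT}+2(n-1)b$ | $120b$ | $1/20$ | $O(b)$ |
| Repeated ski rental | $2\,\mathrm{OPT}$ | $120b$ | $1/20$ | $O(b)$ |
| Paging, $k\ge3$ | $k\,\mathrm{OPT}+k$ | $58k$ | $2/29$ | $O(k)$ |
| Any task system, policy $B$ and $\varepsilon\in(0,1]$ | $(1+\varepsilon)\mathsf{cost}_B$ | $12b/\varepsilon$ | $\varepsilon/3$ | $O(b/\varepsilon^5)$ |

The ratios $2n-1$ and $k$ are optimal for deterministic algorithms (Borodin et al., 1992; Sleator and Tarjan, 1985). Advice cannot improve them, because an algorithm with fixed advice is an ordinary deterministic algorithm. For ski rental, $2$ is the best ratio valid for all $b$. The last row also covers $k$-server on finite metrics, at any ratio strictly above the optimal deterministic one.

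## 5. Robustness and Consistency under Distributional Shift

### 5.1 Robust-Consistent Guarantee

**Theorem 5.1 (Main Theorem).** Take any row of Theorem 4.3, a prediction $\hat p$, a policy $\pi$, and $a>0$. There is a deterministic online algorithm $\mathcal A$ with both of the following properties.

1. **Robustness.** On every input, $\mathsf{cost}_{\mathcal A}\le\mathcal B+a$.
2. **Consistency.** For every distribution $p$ with $\mathbb E_p[\mathsf{cost}_\pi]<\infty$,
$$\mathbb E_p[\mathsf{cost}_{\mathcal A}]\le\mathbb E_p[\mathsf{cost}_\pi]+\Delta_\Gamma(a)+\Gamma\cdot\mathrm{KL}(p\|\hat p).$$

For repeated ski rental one may also take $a=0$, replacing $\Delta_\Gamma(a)$ by $b+\Delta_\Gamma(1)=O(b\log b)$.

**Corollary 5.2 (Comparison with the Bayes Optimum).** Suppose that $\hat p$ has finite support, on inputs with at most $T$ tasks. Let $\pi$ be its dynamic-programming policy, and write $\kappa=\mathrm{KL}(p\|\hat p)$. Then

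$$\mathbb E_p[\mathsf{cost}_{\mathcal A}]\le\mathrm{Bayes}(p)+\Delta_\Gamma(a)+\Gamma\kappa+b\sqrt{2T\kappa}.$$

For a correct prediction, the excess is at most $\Delta_\Gamma(a)$, independently of $T$.

**Remark (Randomized Advice).** Theorem 3.2 also applies to randomized advice, by conditioning on the advice's coins. Thus every randomized MTS algorithm can be made $(2n-1)$-competitive for *all* coin outcomes, at an additive $O(b)$ in expected cost. For example, this can be done to the $O(\log^2n)$-competitive algorithm of Bubeck et al. (2021).

### 5.2 Lower Bounds

**Theorem 5.3 (Deterministic Algorithms).** Consider repeated ski rental with even $b\ge4$, and let $a\ge0$. Each statement below holds for a suitable prediction $\hat p$ and every deterministic algorithm satisfying $\mathsf{cost}\le2\,\mathrm{OPT}+a$ on all inputs.

1. The expected excess over $\mathrm{Bayes}(\hat p)$ is at least $b\bigl(\log_2\frac b{a+2}-2\bigr)$.
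2. The expected excess over $\mathrm{Bayes}(\hat p)$ is at least $\frac b2e^{-4-4a/b}$.
3. For some $p$, the expected excess under $p$ over a fixed Bayes-optimal policy for $\hat p$ is at least $\frac b8\mathrm{KL}(p\|\hat p)$. This divergence is finite and can be made arbitrarily large.

Let $R^*=1/(1-(1-1/b)^b)$ be the optimal randomized ratio for ski rental (Karlin et al., 1994).

**Theorem 5.4 (Randomized Algorithms).** Fix $b\ge2$ and $a\ge0$. For all large $N$, there is a distribution $\hat p$ on $N$ seasons with the following property. Every randomized algorithm with $\mathbb E[\mathsf{cost}]\le R^*\mathrm{OPT}+a$ on all inputs has

$$\mathbb E_{\hat p}[\mathsf{cost}]\ge\mathrm{Bayes}(\hat p)+\Omega\bigl(\sqrt{N\log N}\bigr).$$

## 6. Conclusion

In every metrical task system, a deterministic algorithm can keep the optimal competitive ratio and come within an additive constant of the Bayes optimum. Our absolute constants are large: $\Gamma/b$ is about $10^{13}$ for MTS, and we have not tried to optimize them. We leave open whether the optimal ratio itself can be kept for weighted paging and for $k$-server on finite metrics.

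## A. Proofs of Theoretical Results in Section 3

### A.1 Proof of Theorem 3.2

Fix the input and the advice. We use $b\le G/4$, $M\ge32G$ and $K=512M/\beta^2$ throughout.

**Step 1: robustness and termination.** A bet loses at most $\eta\le2Gs/K<s$. A move to the state of $\pi$ loses at most $2b$, and is made only with slack at least $K$.

The slack of $\pi$ is right-continuous, and its downward jumps are at most $2b$. So the first drop is well defined, and a Follow episode loses at most $M+2b<K$. The algorithm's slack therefore stays positive, which proves the first claim.

An episode that finishes a complete window advances the clock by at least $L$. During a Follow episode that ends at a drop, $\pi$ pays at least $M-b$. Every other episode is the last. Hence the number of episodes has a bound that does not depend on the coins.

**Step 2: the potential.** Let

$$\psi(s)=-\tfrac\Gamma2\ln(1-e^{-s/K}),\qquad\text{so that }\psi'=-q.$$

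Let $\Lambda$ be the slack of $\pi$ minus the slack $s$ of the algorithm. At the start of an episode, set $V=\Lambda+\psi(s)$. At the end of the input, set $V=\mathsf{cost}-\mathsf{cost}_\pi$. This final value is at most $\Lambda+b$, and it equals $\Lambda$ if the two paths end in the same state.

Initially $V=\psi(a)\le\Delta_\Gamma(a)$. Let $V'$ be the value after one episode. To prove (1), it suffices to show that, conditionally on the earlier episodes,

$$\mathbb E\,e^{(V'-V)/\Gamma}\le1.\tag{3}$$

**Step 3: estimates for $\psi$.** Write $m=\min\{s,K\}$ and $q=q(s)$. If $|u-s|\le m/6$, then

$$\Bigl|\frac{q'(u)}{q(u)}\Bigr|=\frac1{K(1-e^{-u/K})}\le\frac1K+\frac1u\le\frac3m.$$

Thus $|q(s+v)/q-1|\le e^{3|v|/m}-1\le4|v|/m$ for $|v|\le m/6$. Integrating gives

$$\psi(s+y)-\psi(s)\le q\cdot\bigl(-y+2y^2/m\bigr)\qquad(|y|\le m/6).\tag{4}$$

Since $e^u-1\ge u$, we always have $q\eta\le32G/\beta$. We also have

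$$s<K:\qquad q\eta\ge8G/\beta,\qquad\psi(s)\ge4G,\tag{5}$$

$$s\ge K:\qquad q\le10/\beta,\qquad\psi(s)\ge Kq/2\ge Mq.\tag{6}$$

For the first bound in (5), use $\eta\ge Gs/K$ and $e^u-1\le2u$ on $[0,1]$. Both bounds on $\psi$ follow from $\psi(s)\ge\frac\Gamma2e^{-s/K}$.

**Step 4: the effect of a bet.** Let $z$ be the gain of $\pi$ over the whole window. By Definition 3.1(1), $z\le G$. If the window contains a drop, the same condition and the monotonicity of $\Phi$ give $z\le G-M$. Otherwise $z\ge-M$. The window, the value $z$ and the presence of a drop do not depend on this episode's coins.

If the window is truncated, a bet gives

$$V'-V\le z+\eta+b-\psi(s)\le z+2G-\psi(s).\tag{7}$$

Suppose that the window is complete. The final move to the state of $\pi$ can occur only if $s\ge K-G\ge K/2$. In that case $\eta=G$, and the move loses at most $2b\le\beta\eta/2$. So in all cases the episode gains at least

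$$\bar Y=\min\{Y,\eta\}-\beta\eta/2.$$

We have $\mathbb E\bar Y\ge\beta\eta/2$ and $|\bar Y|\le3\eta/2$. Since $\eta\le2Gm/K$, it follows that $|\bar Y|\le m/6$ and $2\bar Y^2/m\le9G\eta/K\le\beta\eta/4$.

The value $V'$ is decreasing in the algorithm's gain. Hence (4) gives

$$V'-V\le z+U,\qquad U:=-(1+q)\bar Y+q\beta\eta/4,\tag{8}$$

where

$$\mathbb EU\le-\beta\eta/2-q\beta\eta/4,\qquad|U|\le\tfrac32\eta+\tfrac74q\eta\le2M.$$

**Step 5: proof of (3).** We exhibit a random variable $Z\ge V'-V$ with

$$|Z|\le\Gamma,\qquad\mathbb EZ^2\le-\Gamma\,\mathbb EZ.\tag{9}$$

Then (3) follows from $e^u\le1+u+u^2$ for $|u|\le1$. Note that $\Gamma=512M^2/(\beta^2G)$.

*Case $s<K$.* The algorithm bets. Take $Z=G+U$ for a complete window and $Z=-G$ for a truncated one. By (5), (7) and (8), we have $Z\ge V'-V$, $\mathbb EZ\le-G$ and $|Z|\le3M$. This gives (9).

*Case $s\ge K$.* Now $\eta=G$ and $m=K$. Following leaves $\Lambda$ unchanged, and has one of three effects.

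- In a complete window without a drop, (4) gives $V'-V\le q(-z+2M^2/K)=q(\beta G/8-z)$.
- In a truncated window without a drop, $V'-V=-\psi(s)\le-Mq$.
- With a drop, (4) gives $V'-V\le q(M+2b+8M^2/K)\le q(M+2G)$.

Put $\gamma=\beta/4$ and $\rho=(1-\alpha)q$, so that $\alpha=(1+\gamma)\rho$. Using (7) and (8), define $Z$ as follows.

| Window | $Z$ on Bet | $Z$ on Follow | Upper bound on $\mathbb EZ/\rho$ |
|---|---|---|---|
| Complete, no drop | $z+U$ | $q(\beta G/8-z)$ | $\gamma z-\beta G/2+\beta G/8$ |
| Truncated, no drop | $3G$ | $-Mq$ | $3(1+\gamma)G-M$ |
| Complete, drop | $G-M+U$ | $q(M+2G)$ | $(3+\gamma)G-\gamma M$ |
| Truncated, drop | $3G-M$ | $q(M+2G)$ | $(5+3\gamma)G-\gamma M$ |

Since $z\le G$ and $\gamma M=8G$, every entry in the last column is at most $-\beta G/8$.

On Bet we have $|Z|\le3M$. On Follow, (6) gives $|Z|\le2Mq\le20M/\beta$. Therefore $|Z|\le\Gamma$, and

$$\mathbb EZ^2\le\rho M^2\bigl(9(1+\gamma)+4q\bigr)\le\frac{64M^2}\beta\rho=\Gamma\cdot\frac{\beta G}8\rho\le-\Gamma\,\mathbb EZ.$$

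This proves (9), and hence (1). The bound on the expected cost follows from Jensen's inequality. ∎

## B. Proofs of Theoretical Results in Section 4

### B.1 Proof of Theorem 4.2 (Patient–Impatient Pair)

**Accounting.** By (2), $w_t(x)$ is $1$-Lipschitz in $x$. It is continuous, piecewise linear and nondecreasing in $t$. We call the increase of $w_t(x)$ over an interval the *rise* at $x$. The clock advances by the sum of all rises.

If some $y\ne x$ attains the minimum in (2), then $w_t(x)\ge w_t(y)+d(y,x)$, so the gap of $x$ is zero. Therefore $w_t(x)$ grows at rate exactly $c_j(x)$ while the gap is positive. This gives two rules.

- A path resting in a state of positive gap gains twice the total rise at the *other* states.
- A move from $x$ to $y$ gains $w_t(x)-w_t(y)-d(x,y)$. Thus a tight move gains zero, and a split loses exactly $\delta g$.

**The individual gains.** The rules show that $Y_1\ge0$, and that the impatient path loses only at splits.

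The gap of $u$ can fall by no more than the rise at $u$. Between the start of a cycle and its split, the clock therefore advances by at least $(1-\delta)g\ge g/2$. Summing over the splits gives $Y_2\ge-2\delta\ell$.

These bounds hold after any finite number of moves, so both paths have bounded cost. Each move costs at least the minimum distance. Hence there are finitely many moves and cycles.

**Before the split.** Fix a cycle starting in $u$ with gap $g$. Consider its part before the split, or up to the present if there has been no split. Let $r$ be the rise at $u$, and let $o$ be the total rise elsewhere. The two paths together gain $4o$.

The state that attained the initial gap has risen by at most $o$. So the gap at the end of this part is at most $g+o-r$. It is also at least $\delta g$. Consequently

$$r\le o+(1-\delta)g.\tag{10}$$

**After the split.** Let $P$ be the advance of the clock in the rest of the cycle. During this part the paths rest in different states, so each rise benefits at least one of them. Together they gain at least $2P$.

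We claim that

$$P\ge\delta g\quad\text{if the cycle has finished.}\tag{11}$$

If the patient path has left $u$, then the gap of $u$ has fallen from $\delta g$ to zero, and (11) follows.

Otherwise, the impatient path has returned from $y$ to $u$ by tight moves of total length at least $d(u,y)$. Track the value of the work function at its position, writing $w$ for the work function at the split. This value starts at $w(u)-d(u,y)+\delta g$ and ends at no less than $w(u)$. Each tight move lowers it by the length of the move, and resting raises it by at most $P$ in total. Hence

$$P\ge2d(u,y)-\delta g.$$

The Lipschitz property at the start of the cycle gives $g\le2d(u,y)$. So $P\ge(1-\delta)g\ge\delta g$, proving (11).

**Summing over cycles.** In a finished cycle, the joint gain is at least $4o+2P-\delta g\ge4o+P$. The clock advances by $r+o+P$. By (10) and (11),

$$\delta(r+o+P)\le2\delta o+(1-\delta)\delta g+\delta P\le4o+P.$$

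So the joint gain is at least $\delta$ times the advance of the clock.

In the last, unfinished cycle, take $P=0$ if there has been no split. The joint gain is at least $4o+2P-\delta g$, while (10) gives $\delta(r+o+P)\le4o+2P+\delta g$. The shortfall is at most $2\delta g\le4\delta b$. Adding over all cycles gives $Y_1+Y_2\ge\delta(\ell-4b)$. ∎

### B.2 Proof of Theorem 4.3

We first record how a pair of paths yields a bet.

**Lemma B.1.** Let $\Phi,W$ be as in Section 3.1, and let $L=40b$. Suppose that $\Phi_{t'}(y)-\Phi_t(x)\le2L+b$ in every window. Suppose also that, from every time and state and for every $\delta\in(0,1/3]$, there are two online paths such that:

- each gain is at least $-2\delta L$ throughout the window;
- in a complete window, the final gains sum to at least $\delta(L-4b)$.

Then $(\Phi,W,L)$ is a $(120b,1/20)$-budget.

*Proof.* We have $G=3L\ge2L+b$ and $\beta G=6b$. Given $\eta\le G$, take $\delta=\eta/(9L)$ and choose one of the paths by a fair coin. Each gain is at least $-2\eta/9$.

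In a complete window, if both gains are at most $\eta$, their sum is at least $\delta(L-4b)=\eta/10$. Otherwise their sum after truncation at $\eta$ is at least $7\eta/9$. In both cases $\mathbb E\min\{Y,\eta\}\ge\eta/20$. ∎

**MTS.** The function $\Phi_t(x)=2W_t-w_t(x)$ is nondecreasing in $t$, is $1$-Lipschitz in $x$, and has $\Phi_0(x_0)=0$. The clock is continuous, so $\Phi_{t'}(y)-\Phi_t(x)\le2L+b$ in a window. Theorem 4.2 supplies the pair for Lemma B.1.

The final work function has minimum $\mathrm{OPT}$ and maximum at most $\mathrm{OPT}+b$. Hence

$$\Phi_{T+1}(x)\le2\bigl(n\,\mathrm{OPT}+(n-1)b\bigr)-\mathrm{OPT}=(2n-1)\mathrm{OPT}+2(n-1)b.$$

**Repeated ski rental.** Let $h_t$ be the time elapsed in the current season, capped at $b$. Put $h_t=0$ outside seasons. Define

$$W_t=h_t+\sum_{\text{finished seasons}}\min\{D_i,b\},\qquad\Phi_t(\mathit{own})=2W_t,\qquad\Phi_t(\mathit{rent})=2W_t-h_t.$$

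The clock is continuous and ends at $\mathrm{OPT}$. So the requirements on $\Phi$ in Lemma B.1 hold, and $\Phi_{T+1}\le2\,\mathrm{OPT}$.

The patient path buys when $h_t\ge b$, and the impatient path buys when $h_t\ge(1-\delta)b$. Both give up their skis outside seasons. The only event that loses slack is an impatient purchase, which loses at most $\delta b$. A window contains at most $1+3L/(2b)$ such purchases, so the total loss is at most $2\delta L$.

Over a whole season of length $D$, a path gains $2\min\{D,b\}$ minus its cost. The joint gain is:

- $2D$, if $D\le(1-\delta)b$;
- at least $D-\delta b$, if $(1-\delta)b<D\le b$;
- $\delta b$, if $D>b$.

Each of these is at least $\delta\min\{D,b\}$. For the middle case, use $(1-\delta)^2\ge\delta$.

At most two seasons are in progress at the endpoints of the window. Each contributes at most $b$ to the clock and at least $-\delta b$ to the joint gain. In a complete window, the joint gain is thus at least $\delta(L-2b)-2\delta b$. Lemma B.1 applies.

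**Paging.** Divide the requests greedily into maximal phases with at most $k$ distinct pages. A phase is *finished* when the first request of the next phase appears. For $i\ge2$, let $\nu_i$ count the pages requested in phase $i$ but not in phase $i-1$. Set $\nu_1=0$.

Give phase $i$ a credit of $k$ if $\nu_i\le2$, and of $3k/2$ otherwise. Let $R_t$ be the set of pages requested so far in the current phase, including the current request. Define

$$\Phi_t(x)=(\text{total credit of finished phases})+|R_t\cap x|.$$

This is nondecreasing in $t$, since every credit is at least $k$. Let $W_t$ count the finished phases, and take $L=38$. Condition 1 of Definition 3.1 holds with $G=\frac32kL+k=58k$.

*The bound $\mathcal B$.* Suppose that $F$ phases finish. Let $o_i$ be the cost of a fixed optimal solution after the first request of phase $i$, up to and including the first request of phase $i+1$. Counting distinct pages gives $o_i\ge1$ and $o_{i-1}+o_i\ge\nu_i$.

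If $\nu_i\ge3$, then $(o_{i-1}-1)+(o_i-1)\ge1$. So at most $2(\mathrm{OPT}-F)$ finished phases receive the larger credit. Therefore

$$\Phi_{T+1}(x)\le kF+k(\mathrm{OPT}-F)+k=k\,\mathrm{OPT}+k.$$

*The bet.* On a miss, evict a uniformly random cached page outside $R_t$. Such a page exists because $|R_t|\le k$ and the requested page is not cached. The move costs $1$ and raises $|R_t\cap x|$ by $1$, so the slack never falls.

A complete window contains $L-1$ whole phases after the phase in which it starts. At the end of the first of these, the cache consists of that phase's pages. In the remaining $L-2$ phases, the bet is therefore the randomized marking algorithm. Its gain over these phases is at least the sum of their credits minus their costs.

In a phase with $\nu$ new pages, randomized marking pays at most $k$, and at most $\nu(1+H_k-H_\nu)$ in expectation (Fiat et al., 1991). Here $H_j$ is the $j$th harmonic number. For $\nu\le2$ and $k\ge3$, the latter bound is at most $2H_k-1\le8k/9$. For $\nu\ge3$, the credit exceeds the cost by at least $k/2$.

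Thus $\mathbb EY\ge(L-2)k/9=4k$. Since $0\le Y\le G$, we get $\mathbb E\min\{Y,\eta\}\ge\eta\,\mathbb EY/G\ge2\eta/29$. Also $\beta G=4k=4b$.

**An arbitrary policy $B$.** Let $W_t$ be the cost of $B$ so far and $B_t$ its state. Take

$$\Phi_t(x)=(1+\varepsilon)W_t-d(x,B_t),\qquad L=4b/\varepsilon.$$

By the triangle inequality, $\Phi$ is nondecreasing in $t$. The clock jumps by at most $b$, so in a window $\Phi_{t'}(y)-\Phi_t(x)\le2(L+b)+b\le3L=G$.

The bet moves to $B_t$, which leaves its slack unchanged, and then copies $B$. It never loses slack, and it gains at least $\varepsilon L=4b$ in a complete window. Finally, $\min\{4b,\eta\}\ge\varepsilon\eta/3$ for $\eta\le G$, and $\beta G=4b$. ∎

## C. Proofs of Theoretical Results in Section 5

### C.1 Proof of Theorem 5.1

Run Algorithm 1 with advice $\pi$, and average (1) in its exponentiated form over $\hat p$. By Tonelli's theorem, some fixed outcome of the coins defines a deterministic algorithm $\mathcal A$ with

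$$\mathbb E_{\hat p}\exp\Bigl(\frac{\mathsf{cost}_{\mathcal A}-\mathsf{cost}_\pi}\Gamma\Bigr)\le e^{\Delta_\Gamma(a)/\Gamma}.\tag{12}$$

The robustness bound in Theorem 3.2 holds for all coin outcomes. So $\mathcal A$ is robust on every input, including those outside the support of $\hat p$.

For consistency, apply the entropy inequality

$$\mathbb E_pf\le\mathrm{KL}(p\|\hat p)+\ln\mathbb E_{\hat p}e^f$$

to $f=(\mathsf{cost}_{\mathcal A}-\mathsf{cost}_\pi)/\Gamma$, and use (12).

For ski rental with $a=0$, buy on day $b$ of the first season. This costs at most $2\min\{D_1,b\}-1$, and at most $b$ more than $\pi$ pays in that season. After the first reset, run Algorithm 1 with allowance $1$. The total cost is at most $2\,\mathrm{OPT}$, and (1) holds with $b+\Delta_\Gamma(1)$ on the right. Fix the coins as before. ∎

**An explicit choice.** For finitely supported $\hat p$, the coins can be fixed online. At each episode, choose the outcome that minimizes the expectation of $e^{V'/\Gamma}$ under $\hat p$, conditioned on the observed tasks. After a history of probability zero, choose arbitrarily. Inequality (3) holds for every continuation of the input, so the minimum is at most $e^{V/\Gamma}$, and (12) follows. For MTS there are at most three candidates: the advice, the patient path and the impatient path.

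### C.2 Proof of Corollary 5.2

We may assume $\kappa<\infty$. It suffices to show that $\mathbb E_p[\mathsf{cost}_\pi]\le\mathrm{Bayes}(p)+b\sqrt{2T\kappa}$. This is the usual argument for a misspecified prior (Merhav and Feder, 1998), applied to the dynamic program.

Pad all inputs to length $T$ with zero tasks marked as padding. Let $J_j(x)$ be the optimal expected remaining cost under $\hat p$ from state $x$, given the first $j$ tasks. Put

$$Q_j(x)=\min_y\bigl(d(x,y)+c_j(y)+J_j(y)\bigr).$$

Then $J_{j-1}(x)=\mathbb E_{\hat p}[Q_j(x)\mid c_1,\dots,c_{j-1}]$ and $|Q_j(x)-Q_j(x')|\le b$. Telescoping shows that a policy with states $x_j$ pays at least

$$J_0(x_0)+\sum_{j=1}^T\bigl(Q_j(x_{j-1})-J_{j-1}(x_{j-1})\bigr),$$

with equality for $\pi$.

Subtract the $j$th term for any other policy from the $j$th term for $\pi$. The result has the form $f_j-\mathbb E_{\hat p}[f_j\mid c_1,\dots,c_{j-1}]$, with $|f_j|\le b$. Its conditional expectation under $p$ is at most $2b$ times the total variation distance between the two conditional laws of $c_j$.

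By Pinsker's inequality, the chain rule and Cauchy–Schwarz, the expected sum of these distances is at most $\sqrt{T\kappa/2}$. ∎

### C.3 Proof of Theorem 5.3

**Part 1.** Let $N=\lfloor\log_2(b/(a+2))\rfloor$. The claim is trivial if $N<1$. Otherwise let $\hat p$ be the point mass on $N$ seasons of length $2b$, so that $\mathrm{Bayes}(\hat p)=Nb$.

Let $s_i\ge0$ be the value of $a+2\,\mathrm{OPT}-\mathsf{cost}$ after $i$ seasons. Suppose that in the next season the algorithm first buys on day $t\le b$. Robustness on the input ending that day gives $t-1+b\le2t+s_i$. So the season costs at least $2b-2-s_i$. The same bound holds if the algorithm buys later or never.

Hence $s_{i+1}+2\le2(s_i+2)$, and $s_N\le2^N(a+2)\le b$. The total cost is $a+2Nb-s_N\ge Nb+(N-1)b$, as required.

**Part 2.** Take one season with $\mathbb P[D\ge t]=(1-2/b)^{t-1}$. Renting throughout costs $b/2$ in expectation. By memorylessness, first buying on day $t$ adds at least $\frac b2\mathbb P[D\ge t]$.

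Robustness on long seasons forces a purchase with $t-1\le b+a$. The excess is therefore at least

$$\tfrac b2(1-2/b)^{b+a}\ge\tfrac b2e^{-4-4a/b}.$$

**Part 3.** Take $N\ge2a/b$ independent seasons, each of length $jb/2$ with probability $2^{-j}$ for $j\ge1$. On any day, the expected remaining length including that day is at most $b$. So never buying is Bayes-optimal.

A robust algorithm eventually buys in any season that continues. Construct $\sigma$ by ending each season at the first multiple of $b/2$ on or after the first purchase day. On $\sigma$, the algorithm pays at least $Nb/2$ more than the policy that never buys.

The total number of days is at most the algorithm's cost, and hence at most $2bN+a$. If $p$ is the point mass on $\sigma$, then

$$N\ln2\le\mathrm{KL}(p\|\hat p)\le(4N+2a/b)\ln2\le4N.$$

The excess is thus at least $\frac b8\mathrm{KL}(p\|\hat p)$, and $N$ can be arbitrarily large. ∎

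### C.4 Proof of Theorem 5.4

Let $p_\varepsilon$ consist of $N$ independent seasons with

$$\mathbb P[D\ge t]=\bigl(1-(1-\varepsilon)/b\bigr)^{t-1}.$$

For such an input, let $S=a+R^*\mathrm{OPT}-\mathbb E[\mathsf{cost}]$, where the expectation is over the algorithm's coins. Then $0\le S\le a+2bN$.

Under $p_0$, every buying day gives expected cost $b$ per season, and so does never buying. Also $\mathbb E\min\{D,b\}=b/R^*$. Hence $\mathbb E_{p_0}S\le a$.

For $\varepsilon>0$, every term of $\mathbb E\min\{D,b\}=\sum_{t=1}^b\mathbb P[D\ge t]$ is at least its value under $p_0$. The term $t=2$ is larger by $\varepsilon/b$. Therefore

$$\mathbb E_{p_\varepsilon}[\mathsf{cost}]\ge bN+\varepsilon N/b-\mathbb E_{p_\varepsilon}S.\tag{13}$$

Buying at once shows that $\mathrm{Bayes}(p_\varepsilon)\le bN$.

Under $p_0$, the fourth moment of the likelihood ratio for one season is a geometric series, analytic in $\varepsilon$ near zero. It equals $1$ at zero, and is at least $1$ on both sides by Jensen's inequality. So for small $\varepsilon$ it is at most $e^{C\varepsilon^2}$, where $C>0$ depends only on $b$. Hölder's inequality gives

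$$\mathbb E_{p_\varepsilon}S\le e^{C\varepsilon^2N/4}\bigl(\mathbb E_{p_0}S^{4/3}\bigr)^{3/4}\le e^{C\varepsilon^2N/4}\,a^{3/4}(a+2bN)^{1/4}.$$

Choose $\varepsilon=\sqrt{\ln N/(2CN)}$ and $\hat p=p_\varepsilon$. The last expression is $O(N^{3/8})$, while $\varepsilon N/b=\Omega(\sqrt{N\log N})$. Substituting in (13) completes the proof. ∎
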